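# SHARP BOUNDS ON THE DUALITY GAP OF SYMMETRIC DISCRETE PROGRAMS WITHOUT SEPARABILITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas introduced a symmetric pair of nonlinear programs in which some variables range over arbitrary sets, while the kernel is differentiable and concave-convex in the others. His duality theorem assumes that the kernel is separable. Without separability and without second derivatives, we prove that the primal value $z$ and the dual value $w$ satisfy

$$w-\gamma\le z\le w+2\gamma+2\delta+\omega .$$

Here $\gamma$ and $\delta$ measure the gaps left when the arbitrary sets are cut down to one point and to two points, and $\omega$ measures an infinite triangular pattern. If one of the two sets is finite, then $z\le w+\gamma+2\delta$. Both upper bounds are attained for all finite values of the constants. It follows that $z=w$ holds for all restrictions of the two sets if and only if $\gamma=\delta=\omega=0$. We also show that the original theorem needs an additional hypothesis. Under such a hypothesis, and under attainment, finiteness and regularity conditions, we extend its conclusions to a class of nonseparable kernels.

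## 1. Introduction

Balas [1] extended the symmetric dual programs of Dantzig, Eisenberg and Cottle [2] to problems with discrete variables on both sides. His main theorem asserts a joint optimum, complementary slackness and a saddle-point property. It assumes a definite Hessian at the optimum, and it assumes that one of the two discrete vectors enters the kernel only through an additive term of its own. Later papers treat generalized convexity [3], second order duals [4], nondifferentiable kernels [5] and multiobjective problems [6]. As far as we know, this literature always retains separability, in additive or multiplicative form.

The present paper determines how large the duality gap can be when separability is dropped. For a kernel that is differentiable and concave-convex in the continuous variables, Theorem 1 bounds the gap sharply in terms of three kinds of elementary subproblems. It also gives a necessary and sufficient condition for the gap to vanish under all restrictions of the discrete sets. For instance, suppose that the continuous subproblems have no gap and that one discrete set is finite. Then the gap is at most twice the largest gap obtained by allowing each discrete vector two values, whatever the dimensions and the sizes of the sets. Corollary 1 gives bounds in terms of the kernel itself, and Theorem 2 treats optimal solutions under further hypotheses.

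The closest earlier results belong to game theory. Shapley [7] proved that a finite matrix has a saddle point if all its $2\times2$ submatrices have one; see also Boros et al. [8]. This is the finite case $\gamma=\delta=0$ of Theorem 1. The factor 2 was suggested by the two-tournament theorem of Afek, Gafni and Linial [9], from which our bound for finite real matrices can also be derived. The proof below is different. The constant $\omega$ is modeled on the "larger number game", which Hanneke, Livni and Moran [10] and Holzman [11] identified as the obstruction to the minimax theorem in *mixed* strategies for win-lose games.

## 2. Symmetric Dual Programs with a Nonseparable Kernel

Let

$$x=(s,y),\qquad u=(t,v),\qquad s\in S,\quad t\in T,\quad y\ge0,\quad v\ge 0,$$

where $S$ and $T$ are arbitrary nonempty sets, and $y$ and $v$ are finite-dimensional vectors, either of which may be absent. In [1], $s,y,t,v$ are called $x^1,x^2,u^1,u^2$. Throughout the paper, the real function $K(x,u)=K(s,y,t,v)$ satisfies the following assumption.

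**(A)** For each $(s,t)$, $K$ is differentiable in $(y,v)$ on an open set containing $\{y,v\ge0\}$. It is concave in $y\ge0$ for each $v\ge0$, and convex in $v\ge0$ for each $y\ge0$.

Put $f=K-v\nabla_vK$ and $g=K-y\nabla_yK$. For fixed $(s,t)$, the programs of [2] are

$$P(s,t):\qquad p(s,t)=\sup\{f\mid \nabla_vK\ge0;\ y,v\ge0\},$$

$$D(s,t):\qquad d(s,t)=\inf\{g\mid \nabla_yK\le0;\ y,v\ge0\},$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The problems of [1] are

$$\text{(P)}\quad z=\inf_{t\in T}\,\sup_{s\in S}\,p(s,t),\qquad\qquad \text{(D)}\quad w=\sup_{s\in S}\,\inf_{t\in T}\,d(s,t).$$

A feasible point of P with component $\bar t$ is optimal if $f=\sup_sp(s,\bar t)=z$ there. Optimality for D is defined symmetrically. Replacing $S,T$ by nonempty subsets $S',T'$ gives a *restriction*, with values $z(S',T')$ and $w(S',T')$.

The gradient inequality shows that

$$K(s,y,t,v')\ge f(s,y,t,v)\ \text{ for all } v'\ge0,\ \text{ if $(y,v)$ is feasible for } P(s,t);\tag{1}$$

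$$K(s,y',t,v)\le g(s,y,t,v)\ \text{ for all } y'\ge0,\ \text{ if $(y,v)$ is feasible for } D(s,t).\tag{2}$$

Hence

$$p(s,t)\le\sup_{y\ge0}\inf_{v\ge0}K\le\inf_{v\ge0}\sup_{y\ge0}K\le d(s,t).\tag{3}$$

The first order optimality conditions give

$$\begin{aligned}&v\text{ minimizes }K(s,y,t,\cdot)\ \Longrightarrow\ \nabla_vK\ge0,\quad v\nabla_vK=0,\quad f=K;\\ &y\text{ maximizes }K(s,\cdot,t,v)\ \Longrightarrow\ \nabla_yK\le0,\quad y\nabla_yK=0,\quad g=K.\end{aligned}\tag{4}$$

We also use the minimax theorem [12]: $\sup\inf=\inf\sup$ for a continuous concave-convex function on a product of two convex sets, one of which is compact.

**Definition 1.** Let $\gamma,\delta,\omega$ be the least nonnegative real numbers such that

$$d(s,t)\le p(s,t)+\gamma,\tag{5}$$

$$\min\{p(s,t),p(s',t')\}\le\max\{d(s,t'),d(s',t)\}+\delta,\tag{6}$$

$$\inf_{i>j}p(s_i,t_j)\le\sup_{i\le j}d(s_i,t_j)+\omega,\tag{7}$$

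for all $s,s'\in S$, all $t,t'\in T$, and all infinite sequences $(s_i)$ in $S$ and $(t_j)$ in $T$. If no real number qualifies, the constant is $+\infty$, and any bound containing it is void.

These constants describe restrictions. The one-point restrictions have values $p(s,t)$ and $d(s,t)$. For the restriction to the points occurring in (6), or in (7), the left side is at most $z(S',T')$, and the first term on the right is at least $w(S',T')$.

In fact, $\delta$ is the least $c\ge0$ such that $z(S',T')\le w(S',T')+c$ whenever $|S'|,|T'|\le2$. For the remaining direction, suppose that $T'=\{t,t'\}$ and $z(S',T')>w(S',T')$. Let $s$ and $s'$ maximize $p(\cdot,t)$ and $p(\cdot,t')$ on $S'$. Then $d(s,t)$ and $d(s',t')$ exceed $w(S',T')$, so $d(s,t')$ and $d(s',t)$ do not, and (6) gives the claim.

The following lemma is the main step. It says that a sequence of alternating replies with a large enough margin must be triangular.

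**Lemma 1 (Alternation).** *Let $p\le d$ be any extended real functions on a product of two sets, satisfying (5) and (6) with real $\gamma,\delta\ge0$. Let $a,b$ be real, with $b-a>\gamma+2\delta$, and suppose that*

$$d(s_i,t_i)\le a,\qquad p(s_{i+1},t_i)\ge b\qquad(i=1,2,\dots).$$

*Then*

$$p(s_i,t_j)\le a+\delta\quad(i\le j),\qquad\qquad d(s_i,t_j)\ge b-\delta\quad(i>j).\tag{8}$$

*Moreover, the $s_i$ are pairwise distinct, and so are the $t_i$.*

**Proof.** Write $p_{ij}=p(s_i,t_j)$ and $d_{ij}=d(s_i,t_j)$, and consider the statements

$$A_k\ (k\ge0):\quad p_{i,i+k}\le a+\delta\ \text{ for all } i;\qquad B_k\ (k\ge1):\quad d_{i+k,i}\ge b-\delta\ \text{ for all } i.$$

Since $p\le d$, the hypothesis gives $A_0$ and $B_1$.

*$B_k$ implies $A_k$.* Let $j=i+k$. By (6),

$$\min\{p_{ij},p_{ji}\}\le\max\{d_{ii},d_{jj}\}+\delta\le a+\delta .$$

By $B_k$ and (5), $p_{ji}\ge b-\delta-\gamma>a+\delta$. Hence $p_{ij}\le a+\delta$.

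*$A_k$ implies $B_{k+2}$.* Let $j=i+k+2$. By (6),

$$b\le\min\{p_{i+1,i},\,p_{j,j-1}\}\le\max\{d_{i+1,j-1},\,d_{ji}\}+\delta .$$

By $A_k$ and (5), $d_{i+1,j-1}\le a+\delta+\gamma<b-\delta$. Hence $d_{ji}\ge b-\delta$.

Induction now gives (8). Finally, for $i<j$ we have $d_{ji}\ge b-\delta>a\ge\max\{d_{ii},d_{jj}\}$, so $s_j\ne s_i$ and $t_i\ne t_j$. ∎

**Theorem 1.** *Under assumption (A), the following statements hold.*

*I. Bounds: $w\le z+\gamma$, and*

$$z\le w+2\gamma+2\delta+\omega.\tag{9}$$

*If $S$ or $T$ is finite, then*

$$z\le w+\gamma+2\delta.\tag{10}$$

*II. Criterion for Duality: $z(S',T')=w(S',T')$ for every restriction if and only if $\gamma=\delta=\omega=0$. If $S$ or $T$ is finite, this happens if and only if the equality holds whenever $|S'|,|T'|\le2$.*

*III. Sharpness: For any real $\gamma,\delta,\omega\ge0$, there is a kernel with these constants for which (9) is an equality. For any real $\gamma,\delta\ge0$ and any $n\ge3$, there is a kernel with these constants and $|S|=|T|=n$ for which (10) is an equality, although $z(S',T')\le w(S',T')+\delta$ for every proper restriction.*

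We first compare this with Theorem 1 of [1]. That theorem assumes that $K$ is twice differentiable and *separable*, meaning that

$$K=K^1(t)+K^2(s,y,v)\qquad\text{or}\qquad K=K^1(s)+K^2(y,t,v).$$

It also assumes that P has an optimal solution at which $\nabla_{vv}K$ is positive definite. None of this is assumed above. The last clause of III shows that the factor 2 cannot be lowered by examining subproblems of any larger fixed size.

On the other hand, $\gamma$ has no counterpart in [1], and some such quantity is needed. Consider the following variant of a standard example [13, Exercise 5.21], which satisfies (A):

$$K_0(y,v)=2y_1-y_1^2-\frac{v\,y_1^2}{1+y_2},\qquad y\in R^2,\ v\in R.\tag{11}$$

Its primal constraint forces $y_1=0$, so $p=0$. Its dual constraints force $vy_1=0$ and then $y_1\ge1$. There $g=y_1^2$, so $d=1$.

Now let $S=\{0,1\}$, let $T$ be a single point, and put

$$K=sK_0+(1-s)\left(\tfrac12+v^2-|y|^2\right).$$

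This kernel is separable, and $p=d=\frac12$ at $s=0$. Problem P has the optimal solution $s=0$, $y=0$, $v=0$, at which $\nabla_{vv}K=2$. Yet $z=\frac12$ and $w=1$. If concavity and convexity are demanded on the whole space, one can use $K=s(1+e^{-v})+(1-s)v^2-y^2$, for which $z=0$ and $w=1$. Thus the theorem, as stated in the report [1], lacks a hypothesis: its proof compares $p$ and $d$ only at the optimal $s$. Theorem 2 below supplies one.

**Proof of the Theorem.** By (5), $w\le\sup_s\inf_tp(s,t)+\gamma\le z+\gamma$.

Suppose that $z>w+c$ for some real $c\ge\gamma+2\delta$. Choose real numbers $a>w$ and $b<z$ with $b-a>c$. For each $s$ there is a $\tau(s)\in T$ with $d(s,\tau(s))<a$. For each $t$ there is a $\sigma(t)\in S$ with $p(\sigma(t),t)>b$. Starting from any $s_1$, define

$$t_i=\tau(s_i),\qquad s_{i+1}=\sigma(t_i).\tag{12}$$

By Lemma 1, both $S$ and $T$ are infinite. Taking $c=\gamma+2\delta$ proves (10). Further, (8) and (5) give

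$$\inf_{i>j}p(s_i,t_j)\ge b-\delta-\gamma,\qquad\sup_{i\le j}d(s_i,t_j)\le a+\delta+\gamma .$$

By (7), $c<b-a\le2\gamma+2\delta+\omega$. This is impossible for $c=2\gamma+2\delta+\omega$, which proves (9) and statement I.

The three constants cannot increase under restriction, so the "if" parts of II follow from I. The "only if" parts follow from the observations after Definition 1.

To prove III, note that any real functions $p\le d$ on $S\times T$ arise from a kernel satisfying (A), namely

$$K=p(s,t)+\big(d(s,t)-p(s,t)\big)K_0(y,v).$$

It therefore suffices to specify $p$ and $d$.

For (9), let $S=T=\{1,2,\dots\}$ and $h=2\gamma+2\delta+\omega$, and set

| | $s<t$ | $s=t$ | $s=t+1$ | $s>t+1$ |
|---|---|---|---|---|
| $p(s,t)$ | $\delta$ | $0$ | $h$ | $h-\delta-\gamma$ |
| $d(s,t)$ | $\delta+\gamma$ | $0$ | $h$ | $h-\delta$ |

All entries lie in $[0,h]$, so $z=h$ and $w=0$. Let $\gamma',\delta',\omega'$ be the constants of this example. Clearly $\gamma'=\gamma$.

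In (6), if $s\le t$ or $s'\le t'$, the left side is at most $\delta$. Otherwise $s+s'>t+t'$, so $s>t'$ or $s'>t$, and the maximum on the right is at least $h-\delta$. Hence $\delta'\le\delta$.

In (7), we need only consider sequences for which the infimum exceeds the supremum. For $i<j$, the value $d(s_j,t_i)$ then exceeds both $d(s_i,t_i)$ and $d(s_j,t_j)$, so each sequence has distinct terms. Choose $i>1$ with $s_i\ne t_1+1$, and $j$ with $t_j\ne s_1$. Then $p(s_i,t_1)\le h-\delta-\gamma$ and $d(s_1,t_j)\ge\delta+\gamma$. Hence $\omega'\le\omega$. Since (9) gives $h\le2\gamma+2\delta'+\omega'$, we must have $\delta'=\delta$ and $\omega'=\omega$.

For (10), let $S=T=\{0,\dots,n-1\}$, with addition modulo $n$, and let $h=\gamma+2\delta$. Let $(p,d)$ equal $(0,0)$ if $s=t$, $(h,h)$ if $s=t+1$, and $(\delta,h-\delta)$ otherwise. Again $z=h$, $w=0$ and $\gamma'=\gamma$.

Suppose that $z(S',T')>w(S',T')+\delta$. Then $z(S',T')>\delta$, so $t\in T'$ implies $t+1\in S'$. Also $w(S',T')<h-\delta$, so $s\in S'$ implies $s\in T'$. Hence $S'=S$ and $T'=T$. This proves the assertion on proper restrictions. As $n\ge3$, it also gives $\delta'\le\delta$, and (10) forces $\delta'=\delta$. ∎

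**Remark.** Finiteness in (10) can be replaced by compactness. Suppose that $T$ has a topology in which every $p(s,\cdot)$ is lower semicontinuous and some $p(s_0,\cdot)$ has compact lower level sets. Let $\lambda>w+\gamma+2\delta$. For each finite $F\subset S$ containing $s_0$, (10) gives $z(F,T)<\lambda$. So the closed compact sets $\{t\mid p(s,t)\le\lambda\text{ for all }s\in F\}$ have the finite intersection property, and $z\le\lambda$. The symmetric condition on $S$ and $d$ also suffices.

We next give bounds that can be checked on $K$, without solving $P(s,t)$ or $D(s,t)$.

**Definition 2.** Regard $K$ as a function of the two arguments $\xi=(s,y,v)$ and $t$. Let $\delta_T,\omega_T$ be the constants defined by (6) and (7) when both $p$ and $d$ are replaced by this function. Define $\delta_S,\omega_S$ likewise, using the two arguments $s$ and $\eta=(y,t,v)$. We call $K$ *ordinally separable* if $\delta_T=0$ or $\delta_S=0$.

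Thus $\delta_T=0$ means that, for each real $\lambda$, the sets $\{\xi\mid K(\xi,t)>\lambda\}$, $t\in T$, are totally ordered by inclusion. The order may depend on $\lambda$. Every separable kernel is ordinally separable.

**Corollary 1.** *Under (A), $z\le w+2\delta_T+\omega_T$ and $z\le w+2\delta_S+\omega_S$. If $S$ or $T$ is finite, the terms $\omega_T$ and $\omega_S$ can be omitted.*

**Proof.** Take real $a>w$ and $b<z$, and form the sequences (12). By (2) and (1), there are $v^i\ge0$ and $y^{i+1}\ge0$ such that

$$K(s_i,y,t_i,v^i)<a\ \text{ for all }y\ge0,\qquad K(s_{i+1},y^{i+1},t_i,v)>b\ \text{ for all }v\ge0 .$$

Put $y^1=0$, $\xi_i=(s_i,y^i,v^i)$ and $\eta_i=(y^{i+1},t_i,v^i)$.

If $b-a>2\delta_T$, Lemma 1 applies to the sequences $(\xi_i)$ and $(t_i)$, with $p=d=K$ and $\gamma=0$. It gives $b-a\le2\delta_T+\omega_T$. It also shows that the $t_i$ are distinct. By (12) the $s_i$ are then distinct too, so $S$ and $T$ are both infinite. This proves the assertions on $\delta_T$. Those on $\delta_S$ follow in the same way from the sequences $(s_i)$ and $(\eta_i)$. ∎

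We turn to optimal solutions. Fix $(s,t)$ and write $k(y,v)=K(s,y,t,v)$. Call an optimal solution $(\bar y,\bar v)$ of $P(s,t)$ *regular* if the set $M$ of minimizers of

$$k(\bar y,v)-v\nabla_vk(\bar y,\bar v),\qquad v\ge0,$$

is bounded. Always $\bar v\in M$. If $\nabla_{vv}k(\bar y,\bar v)$ exists and is positive definite, then $M=\{\bar v\}$. Conditions of this kind go back to Stoer [14] and to Mangasarian and Ponstein [15]. We prove the version that we need.

**Lemma 2.** *If $(\bar y,\bar v)$ is a regular optimal solution of $P(s,t)$, there is a $\hat v\in M$ such that $(\bar y,\hat v)$ is optimal for both $P(s,t)$ and $D(s,t)$. At that point $\bar y\nabla_yk=\hat v\nabla_vk=0$.*

**Proof.** Write $p=p(s,t)$ and $r=\nabla_vk(\bar y,\bar v)\ge0$. The convex function $k(\bar y,v)-vr$ has a nonempty bounded set of minimizers, so it tends to $+\infty$ as $|v|\to\infty$ with $v\ge0$. Hence so does $k(\bar y,v)$.

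By continuity, there are $R>|\bar v|$ and a set $Y=\{y\ge0\mid|y-\bar y|\le\rho\}$, with $\rho>0$, such that $k(y,v)>k(y,\bar v)$ whenever $y\in Y$, $v\ge0$ and $|v|=R$. Let $V=\{v\ge0\mid|v|\le R\}$. For $y\in Y$, a minimizer of $k(y,\cdot)$ on $V$ has norm less than $R$. By convexity it is a minimizer over all $v\ge0$, and (4) gives $\min_Vk(y,\cdot)\le p$.

The minimax theorem and (1) now yield a $\hat v\in V$ with

$$k(y,\hat v)\le p\le k(\bar y,v)\qquad(y\in Y,\ v\ge0).$$

Thus $k(\bar y,\hat v)=p$, and by concavity the left inequality extends to all $y\ge0$. Optimality and complementary slackness follow from (4) and (3). Finally, $k(\bar y,\hat v)-\hat vr\le p=k(\bar y,\bar v)-\bar vr$, so $\hat v\in M$. ∎

**Theorem 2.** *Let (A) hold and let $z$ be finite. Let $\bar t$ satisfy $\sup_sp(s,\bar t)=z$, and let $B=\{s\mid p(s,\bar t)=z\}$ be nonempty. Assume that*

1. *$p(s,\bar t)=d(s,\bar t)$ for all $s\in S$;*
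2. *$K$ is ordinally separable, or $\gamma=\delta=0$;*
3. *$B$ is finite, and for each $t$ there is an $s$ with $p(s,t)\ge z$.*

*Then $z=w=\inf_td(\bar s,t)$ for some $\bar s\in B$. If $K$ is separable, assumption 3 can be omitted and every $\bar s\in B$ has this property.*

*For such an $\bar s$, suppose that $(\bar y,\bar v)$ is a regular optimal solution of $P(\bar s,\bar t)$. Take $\hat v$ from Lemma 2, and put $\bar x=(\bar s,\bar y)$ and $\hat u=(\bar t,\hat v)$. Then:*

*I. Joint Optimum: $(\bar x,\hat u)$ is optimal for both P and D.*

*II. Complementary Slackness: $\bar y\nabla_yK(\bar x,\hat u)=\hat v\nabla_vK(\bar x,\hat u)=0$.*

*III. Saddle-Point: $K(x,\hat u)\le K(\bar x,\hat u)\le K(\bar x,u)$ whenever $(x,\hat u)$ is feasible for P with $\hat v\nabla_vK(x,\hat u)=0$, and $(\bar x,u)$ is feasible for D with $\bar y\nabla_yK(\bar x,u)=0$.*

Assumption 3 holds automatically if $S$ is finite. If $K$ is separable and the Hessian is positive definite, then $\hat v=\bar v$, and we recover the conclusions of [1] under the added assumption 1.

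**Proof.** By assumption 1, $w\le\sup_sd(s,\bar t)=z$. For the first assertion it is therefore enough to find $\bar s\in B$ with

$$d(\bar s,t)\ge z\quad\text{for all }t\in T.\tag{13}$$

Suppose instead that each $s\in B$ has a $t_s$ with $d(s,t_s)<z$. By assumption 3, choose $\sigma_s\in S$ with $p(\sigma_s,t_s)\ge z$, and form the finite sets

$$S'=B\cup\{\sigma_s\mid s\in B\},\qquad T'=\{\bar t\}\cup\{t_s\mid s\in B\}.$$

Then $z(S',T')\ge z$. Each $s\in B$ has $d(s,t_s)<z$, and each $s\in S'\setminus B$ has $d(s,\bar t)=p(s,\bar t)<z$. Hence $w(S',T')<z$. In view of assumption 2, this contradicts Corollary 1 or (10), applied to the restriction.

If $K$ is separable, take any $\bar s\in B$. Either $p=K^1(t)+p_2(s)$ and $\bar t$ minimizes $K^1$, or $p=K^1(s)+p_2(t)$ and $\bar s$ maximizes $K^1$. In both cases $p(\bar s,t)\ge z$ for all $t$, which gives (13).

Statements I and II now follow from Lemma 2, as does $K(\bar x,\hat u)=z$. For $x=(s,y)$ and $u=(t,v)$ as in III,

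$$K(x,\hat u)=f(x,\hat u)\le p(s,\bar t)\le z\le d(\bar s,t)\le g(\bar x,u)=K(\bar x,u).\qquad∎$$

**Remark.** Two ordinally separable kernels without continuous variables explain the qualifications in the theorem. For $K=-st$ on $\{0,1\}^2$ and $\bar t=0$, we have $B=\{0,1\}$, but only $\bar s=0$ satisfies (13). For $K=\min\{s-t,0\}$ on the positive integers, all the assumptions hold except the finiteness of $B$, and $z=0$, $w=-\infty$.

## 3. Special Cases

When $\gamma=0$, Theorem 1 gives

$$w\le z\le w+2\delta+\omega,\qquad\text{and}\qquad w\le z\le w+2\delta\ \text{ if $S$ or $T$ is finite}.\tag{14}$$

We describe two classes of problems with $\gamma=0$, and then some nonseparable kernels for which the gap vanishes.

### 3.1. Linear and quadratic programs

Let

$$K(x,u)=cx+ub-uAx+\tfrac12(xCx-uEu),\tag{15}$$

where $C$ and $E$ are symmetric, and their diagonal blocks belonging to $y$ and $v$ are negative semidefinite. No block of $A$, $C$ or $E$ is required to vanish. The linear case is $C=E=0$.

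**Corollary 2.** *Let $K$ be given by (15). If for each $(s,t)$ at least one of $P(s,t)$ and $D(s,t)$ is feasible, then (14) holds. The factor 2 is best possible even for linear problems in 0-1 variables.*

**Proof.** The equality $p=d$ is quadratic programming duality [16], and we recall the argument. By symmetry, let $P(s,t)$ be feasible. If $p=+\infty$, use (3). Otherwise $P(s,t)$ is a concave quadratic program with linear constraints and finite value. It has a multiplier $v'\ge0$ such that $f+v'\nabla_vK\le p$ for all $y,v\ge0$. Setting $v=v'$ gives $K(s,y,t,v')\le p$ for all $y\ge0$. A quadratic function bounded above on a polyhedron attains its maximum there [17], so $d\le p$ by (4).

For the last assertion, omit $y$ and $v$, and let $S$ and $T$ consist of the unit vectors of $R^3$. Then $-tAs$ can be any $3\times3$ array, including the finite example of Theorem 1 with $\gamma=0$. ∎

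### 3.2. Nonlinear programs with strictly feasible or generic data

As in conic programming [18], the behavior of example (11) is exceptional. Call $P(s,t)$ or $D(s,t)$ *strictly feasible* if some $y,v\ge0$ satisfy all its gradient constraints strictly.

**Corollary 3.** *Let (A) hold.*

*(a) If $P(s,t)$ and $D(s,t)$ are both strictly feasible, then $p(s,t)=d(s,t)$.*

*(b) Let $S$ and $T$ be countable. For all $(b,c)$ outside a set of Lebesgue measure zero, the kernel $K+cy+vb$ has $p(s,t)=d(s,t)$ whenever at least one of its programs $P(s,t)$, $D(s,t)$ is feasible.*

*In either case, (14) holds for the kernel concerned if the stated feasibility condition holds at every $(s,t)$.*

**Proof.** Fix $(s,t)$ and write $k(y,v)$ for the kernel. Put $m(y)=\inf_vk$, $\alpha=\sup_ym(y)$ and $\beta=\inf_v\sup_yk$, all variables being nonnegative. We claim that strict feasibility of $P(s,t)$, say at $(y^0,v^0)$, implies $p=\beta$.

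By the gradient inequality, $k(y^0,v)\to+\infty$ as $|v|\to\infty$. Let $m(y)>-\infty$, let $0<\theta<1$, and put $y^\theta=\theta y^0+(1-\theta)y$. Then

$$k(y^\theta,\cdot)\ge\theta k(y^0,\cdot)+(1-\theta)m(y),$$

so $k(y^\theta,\cdot)$ attains its minimum. By (4), $p\ge\theta m(y^0)+(1-\theta)m(y)$. Letting $\theta\to0$ and using (3), we get $p=\alpha$.

For $\lambda>\alpha$ and $R\ge|y^0|$, the set

$$\{v\ge0\mid k(y,v)\le\lambda\text{ for all }y\ge0\text{ with }|y|\le R\}$$

is compact, and it is nonempty by the minimax theorem. These sets decrease with $R$, so they have a common point, and $\beta\le\lambda$. This proves the claim. Symmetrically, strict feasibility of $D(s,t)$ implies $d=\alpha$. Together with (3), this gives (a).

For (b), let $e$ denote a vector of ones. Let $\mathcal B$ be the set of $b$ for which the perturbed $P(s,t)$ is feasible; it does not depend on $c$. If $b$ lies in the closure of $\mathcal B$, then $b+\theta e$ is interior to $\mathcal B$ for all $\theta>0$. Each line parallel to $e$ therefore meets the boundary of $\mathcal B$ at most once, and this boundary has measure zero. The same holds for the set $\mathcal C$ of $c$ for which the perturbed $D(s,t)$ is feasible. Choose $b$ and $c$ outside these countably many boundaries. Then every feasible program is strictly feasible.

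Let $k$ now denote the perturbed kernel, and by symmetry let $P(s,t)$ be feasible. Then $p=\beta$. If $\beta=+\infty$, we are done by (3). Otherwise some $k(\cdot,v)$ is bounded above. For each $\theta>0$, the function $k(y,v)-\theta ey$ then has a maximizer in $y\ge0$, at which $\nabla_yk\le\theta e$. Thus $c-\theta e\in\mathcal C$ for all $\theta>0$. Since $c$ is not a boundary point, $c\in\mathcal C$, and (a) applies. ∎

### 3.3. Other nonseparable kernels

With $\xi=(s,y,v)$, consider kernels of the forms

$$K=\Psi(\alpha(t),\xi),\qquad K=\Psi(L(\xi),t),\qquad K=\frac{\alpha(t)+L(\xi)}{\beta(t)+N(\xi)}.\tag{16}$$

Here $\alpha,\beta,L,N$ are real functions, $\Psi$ is nondecreasing in its first argument, and the denominator is positive. The first two forms include the sums $K^1(t)+K^2(\xi)$, and the products $K^1(t)K^2(\xi)$ in which one factor is nonnegative.

**Corollary 4.** *A kernel of one of the forms (16) is ordinally separable, so it meets assumption 2 of Theorem 2. If it satisfies (A), if $\gamma=0$, and if $S$ or $T$ is finite, then $z=w$.*

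**Proof.** Fix $\lambda$ and consider the sets $\{\xi\mid K(\xi,t)>\lambda\}$. In the first case they increase with $\alpha(t)$. In the second they are inverse images under $L$ of upward closed sets of real numbers. In the third they are upper level sets of the single function $L-\lambda N$. So $\delta_T=0$ in each case. Now apply Corollary 1 and the bound $w\le z+\gamma$. ∎

As an example, let $S$ and $T$ be sets of nonnegative integers containing 0 and 1, one of them finite, and let

$$K=\frac{s+t+v^2-y^2}{1+s+2t}.$$

For each $(s,t)$, the point $y=v=0$ solves both continuous programs, so $\gamma=0$ and $z=w$. At that point, the values of $K$ for $(s,t)=(0,0),(1,0),(0,1),(1,1)$ are $0,\frac12,\frac13,\frac12$. Hence $K$ is neither additively nor multiplicatively separable.

Finally, statements I and II of Theorem 1 use nothing about the continuous programs except the inequality $p\le d$. They therefore apply to any scalar variant of the pair, such as those of [3], [4], [5], whenever weak duality holds for each fixed $(s,t)$. Exact duals of a different kind, based on lattice-free polyhedra, have been given for mixed-integer convex minimization by Baes, Oertel and Weismantel [19].
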